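# MK-MLS: A Mean-Kernel Machine with a Nearly Optimal Number of Black-Box Kernel Evaluations per Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging $n$ kernels with fixed weights multiplies the cost of every kernel value by $n$. This paper determines how much of this factor is unavoidable when the base kernels are bounded and are available only as black boxes. We introduce a two-stage multiple kernel algorithm based on multilevel sampling (MK-MLS). Its first stage gives a constant-factor spectral approximation of the mean kernel at ridge level $\lambda$ from $\tilde O(1/\lambda)$ base-kernel evaluations per input, for every $n$. Its second stage compresses the learned function. Suppose that the mean kernel has effective dimension $O(t^{-s})$ at every level $t$, where $0<s\le1$. We prove that the worst-case cost of predicting a unit-norm function with mean square error $\lambda$ is then
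$$\lambda^{-s}\min\{n,\lambda^{-s}\}^{(1-s)/2}$$
evaluations, up to logarithmic factors. The lower bound covers all adaptive predictors that compare the new input with polynomially many sample points. Both bounds extend to general effective-dimension profiles. As an application, the mean-kernel multi-class support vector machine attains excess risk $\tilde O(m^{-1/2})$ over a fixed norm ball from $m$ samples and $\tilde O(m^2)$ evaluations, instead of $nm^2$.

**Keywords:** multiple kernel learning, kernel evaluations, effective dimension, multilevel sampling, multi-class classification.

## 1. Introduction

The performance of a support vector machine depends on its kernel, and one kernel seldom describes complex data well. Multiple kernel learning therefore combines several base kernels. Lanckriet et al. [14] learned the combination by semi-definite programming, and Afkanpour et al. [1] used sampling to learn it over very large families. In practice the plain average is often hard to beat [13]. Additive kernels, patch kernels and random partition kernels are also averages, often with very many terms.

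Dong, Chen and Zhang [10] combined the mean kernel with the multi-class support vector classification and regression machine of Angulo et al. [3], and obtained the MK-MSVCR algorithm. They asked how multiple kernel learning can be made cheaper without a loss of accuracy. Their complexity estimate counts the quadratic programs and does not depend on the number $n$ of kernels. However, forming the mean Gram matrix of $m$ samples takes $nm^2$ base-kernel evaluations, and every prediction also becomes $n$ times more expensive.

Two extreme cases are well understood. Let $D$ be the effective dimension at the required accuracy. For one black-box kernel, Nyström methods need about $D$ evaluations per input [2,16,19], and lower bounds on the training cost were proved in [8,11]. For an average of rank-one kernels, that is, for random features [18], about $D$ evaluations again suffice [4,20]. For an average of general kernels, the Nyström method costs $nD$. Sparsifying the sum first, in the spirit of [7], still leaves $\min\{n,D\}D$. This leads to the following question:

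*How many base-kernel evaluations does the mean of $n$ kernels really cost?*

We answer this question for the cost of a prediction. The main contributions are as follows.

- Without a capacity assumption, the mean of any number of bounded kernels costs $\tilde O(1/\lambda)$ evaluations per input. This is the worst-case cost of a single kernel. In particular, a mean $\bar{\mathbf K}$ of positive semi-definite $m\times m$ matrices with diagonal at most 1 admits a constant-factor spectral approximation of $\bar{\mathbf K}+I$ from $\tilde O(m^2)$ entries in total.
- If the effective dimension is $O(t^{-s})$, averaging multiplies the worst-case prediction cost by $\min\{n,D\}^{(1-s)/2}$, up to logarithms. For $s<1$, general averages are thus polynomially harder than both extreme cases.
- We give matching black-box bounds for general capacity functions. The upper bound is attained in polynomial time, and the number of training evaluations is bounded independently of $n$.

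Section 2 describes the mean-kernel machine and the cost model. Section 3 presents MK-MLS and its complexity. Section 4 states the main results, and Section 5 concludes. All proofs are in the appendices.

## 2. Mean-kernel learning machine

Let $\rho$ be a distribution on $X\times Y$ with marginal $\rho_X$, and let $\|\cdot\|_\rho$ be the norm of $L^2(\rho_X)$. Let $K_1,\dots,K_n$ be measurable positive semi-definite kernels with separable reproducing kernel Hilbert spaces $\mathcal H_p$. We always assume that $K_p(x,x)\le1$. For given weights $d_p\ge0$ with $\sum_pd_p=1$, the mean kernel is
$$\bar K=\sum_{p=1}^nd_pK_p .$$
Its space is $\bar{\mathcal H}$, with norm $\|\cdot\|_{\bar K}$. We call $K_{p,x}=K_p(x,\cdot)$ a *section*.

For each pair of the $k$ classes, MK-MSVCR relabels the two classes as $\pm1$ and the others as $0$. It then fits $f\in\bar{\mathcal H}$, with $d_p=1/n$. We use its loss in the form
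$$V(y,t)=(1-yt)_+\mathbf 1_{\{y\ne0\}}+(|t|-\varepsilon)_+\mathbf 1_{\{y=0\}},$$
and write $\mathcal E(f)=E\,V(y,f(x))$.

Let $I_p:\mathcal H_p\to L^2(\rho_X)$ be the inclusion, and put
$$T_p=I_pI_p^*,\qquad \Sigma_p=I_p^*I_p=E\,[K_{p,x}\otimes K_{p,x}],\qquad T=\sum_pd_pT_p .$$
A superscript $\nu$ means that $\rho_X$ is replaced by a measure $\nu$. The effective dimension of a positive trace-class operator $A$ is $\mathcal N_A(t)=\operatorname{tr}A(A+t)^{-1}$.

**Definition 1.** An *evaluation* returns one value $K_p(x,x')$. A *black-box predictor* based on a sample $x_1,\dots,x_m$ sees a new input $x$ only through evaluations $K_p(x,x_i)$ and $K_p(x,x)$. It may choose them adaptively and at random, and may perform any computation.

**Definition 2.** A *capacity function* is a nonincreasing function $N:(0,\infty)\to(0,\infty)$ such that $tN(t)$ is nondecreasing and at most 1. If $N(\lambda)\ge1$, put
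$$G=\min\{n,\lfloor N(\lambda)\rfloor\},\qquad 
\mathcal Q(\lambda)=\inf_{\kappa\ge1}\big\{G\,N(\kappa G\lambda)+N(\lambda/\kappa)\big\}. \tag{1}$$

If $T\neq0$, then $\mathcal N_T$ is itself a capacity function. The bound $\mathcal N_T(t)\le1/t$ always holds.

Throughout, $0<\lambda\le1/2$, and the confidence parameter $\delta\in(0,1)$ is fixed. We write $a\lesssim b$ or $a=\tilde O(b)$ if $a\le Cb\ln^c(2/\lambda)$, where $c$ is absolute and $C$ depends only on $\delta$. In bounds expressed through the sample size, the hidden factor is a power of $\ln m$.

## 3. Algorithm and algorithmic complexity

### 3.1. MK-MLS algorithm

Let $\ell$ be the least multiple of 8 above $C_0\ln(2/\lambda)$, where $C_0=C_0(\delta)$ is large. Put $J=\lceil\log_2(64/\lambda)\rceil$, so that $J\le\ell$.

The subroutine $\mathrm{Sample}(\{A_i\},t)$ is ridge leverage sampling. It takes finitely many positive finite-rank operators with sum $A$, and keeps each term independently with probability
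$$\pi_i=\min\{1,\ \ell\operatorname{tr}A_i(A+t)^{-1}\}.$$
It returns the weight $a_i=1/\pi_i$ for a kept term and $a_i=0$ otherwise.

**Algorithm 1: MK-MLS**

*The first stage*

1. For $j=0,\dots,J-1$, put $t_j=2^j\lambda/8$, $g_j=\ell t_j/\lambda$ and $L_j=\lceil\ell^4/t_j\rceil$. Create $g_j$ independent *blocks*. A block $b$ consists of an index $p_b$ drawn from $(d_p)$ and $L_j$ inputs $x_{b,i}$ drawn from $\rho_X$. Write $t_b,g_b,L_b$ for its parameters.
2. For each block, form
$$\Gamma_b=\frac{\big(K_{p_b}(x_{b,i},x_{b,i'})\big)_{i,i'}}{L_b},\qquad 
v_b(x)=\frac{\big(K_{p_b}(x,x_{b,i})\big)_i}{\sqrt{g_bt_bL_b}},$$
$$\psi_b(x)=t_b\big[(\Gamma_b+t_b)(\Gamma_b+2t_b)\big]^{-1/2}v_b(x).$$
Let $\psi=(\psi_b)_b$.
3. Fit a linear model $f=\langle u,\psi\rangle=\sum_bf_b$, where $f_b=\langle u_b,\psi_b\rangle$.

*The second stage* (given $N$; rescale so that $|u|=1$, and undo the scaling at the end)

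4. Let $\nu$ be the empirical measure of $M=\lceil\ell^2N(\lambda)/\lambda\rceil$ fresh inputs. On $L^2(\nu)$ put $D_b^\nu=\sum_i\psi_{b,i}\otimes\psi_{b,i}$. Compute $(a_b)=\mathrm{Sample}(\{D_b^\nu\},\lambda)$, and then run $\mathrm{Sample}(\{a_bv_{b,i}\otimes v_{b,i}\}_{b,i},\lambda)$. Let $U$ be the span of the kept functions $v_{b,i}$, and let $h\in U$ minimize $\|h-f\|_{L^2(\nu)}$.
5. Put $r=\lceil\mathcal Q(\lambda)/N(\lambda)\rceil$ and $q_b=\frac12\big(|u_b|^2+\frac1{Jg_b}\big)$. Draw $L'=\lceil\ell^2/\lambda\rceil$ fresh inputs $x_i'$, and draw $r$ blocks independently from $(q_b)$. For each drawn block run
$$\mathrm{Sample}\big(\{K_{p_b,x'_i}\otimes K_{p_b,x'_i}/L'\}_i,\ \tau_b\big),\qquad \tau_b=\lambda q_bg_b,$$
and project $f_b/q_b$ in $\mathcal H_{p_b}$ onto the span of the kept sections. Let $f_0$ be the average of these $r$ projections.
6. Put $\eta=\ell/\sqrt r$. Return the predictor $F$, where $F(x)$ is the point of $[f_0(x)-\eta,f_0(x)+\eta]$ nearest to $h(x)$.

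**Remark 1.** Large eigenvalues of a base kernel are visible from few inputs, but they must be averaged over many kernels. Small eigenvalues need many inputs and few kernels. The first stage balances the two, so that every level costs about $1/\lambda$.

Step 4 selects sections jointly across kernels, which lets their errors cancel. This cancellation may fail on inputs unlike those in the sample. The rough predictor $f_0$ limits the resulting error.

### 3.2. Explanations of algorithm

(i) *Comparison with Nyström methods [2,16,19].* Those methods use sections of $\bar K$, each of which costs $n$ evaluations. Algorithm 1 uses sections of the base kernels. Ridge leverage sampling and its analysis come from this earlier work.

(ii) *Comparison with random features and sparse sums [4,7,18,20].* Those methods sample whole components. Algorithm 1 samples spectral parts of components, at a rate that depends on the part. The telescoping principle is that of multilevel Monte Carlo [12], and the averaging in Step 5 is Maurey's method [17].

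(iii) *Comparison with the two-stage algorithm of [10].* There the first stage selects training samples. Here it selects pairs of a kernel and an input, and the sample distribution is unchanged.

### 3.3. Algorithmic complexity

The first stage draws $R=\sum_jg_jL_j\le2J\ell^5/\lambda$ inputs, and one value $\psi(x)$ costs $R$ evaluations. The matrices $\Gamma_b$ cost $\sum_jg_jL_j^2\lesssim\lambda^{-2}$ evaluations.

Taking $\kappa=1$ in (1) gives $r\le G+2$. Step 4 costs $MR$ evaluations, and Step 5 costs at most $r(L'^2+L'L_0)$. The second stage therefore uses $\tilde O(N(\lambda)/\lambda)$ unlabeled inputs and $\tilde O(N(\lambda)/\lambda^2)$ evaluations. Apart from drawing indices and fitting $u$, the remaining work is linear algebra on matrices of size polynomial in $1/\lambda$.

## 4. Estimating the Evaluation Bounds

Let $T_\psi$ be the integral operator of the kernel $\langle\psi(x),\psi(x')\rangle$. The first result needs no capacity assumption.

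**Theorem 1.** *For every $n$ and all weights, $\psi(x)$ costs $\tilde O(1/\lambda)$ evaluations and satisfies $|\psi(x)|^2\le J$. With probability at least $1-\delta$,*
$$\tfrac12(T+\lambda)\preceq T_\psi+\lambda\preceq\tfrac32(T+\lambda). \tag{2}$$
*On this event, for every $f\in\bar{\mathcal H}$ there is a vector $u$ with $|u|^2\le2\|f\|_{\bar K}^2$ and $\|f-\langle u,\psi\rangle\|_\rho^2\le\lambda\|f\|_{\bar K}^2$.*

Taking $\rho_X$ uniform on $m$ points and $\lambda=1/m$ gives the matrix statement in the introduction.

**Corollary 1.** *Let $B>0$, and let $m$ be large enough in terms of $\delta$. From $m$ i.i.d. samples and $\tilde O(m^2)$ evaluations, one can train all $k(k-1)/2$ machines of MK-MSVCR so that, with probability at least $1-\delta$, each satisfies*
$$\mathcal E(f_{\mathbf z})-\inf_{\|f\|_{\bar K}\le B}\mathcal E(f)\le\tilde O\big(B\sqrt{\ln(2k)/m}\big).$$

**Assumption 1.** $N$ is a capacity function with $N(\lambda)\ge1$, and $\mathcal N_T(t)\le N(t)$ for all $t>0$.

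The assumption concerns only the mean kernel. The next two theorems are the main result.

**Theorem 2.** *Under Assumption 1, the following hold with probability at least $1-\delta$.*

*(a) Among the sections drawn in the first stage there are $\tilde O(\mathcal Q(\lambda))$ whose span $U$ satisfies*
$$\inf_{h\in U}\|f-h\|_\rho^2\le7\lambda\|f\|_{\bar K}^2\quad\text{for all }f\in\bar{\mathcal H}.$$

*(b) Whatever rule chooses $u$ in Step 3, the output $F$ costs $\tilde O(\mathcal Q(\lambda))$ evaluations per prediction, and $\|F-\langle u,\psi\rangle\|_\rho^2\lesssim\lambda|u|^2$.*

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $N$ be a capacity function with $N(\lambda)\ge3$, and let $n\ge1$. Then there exist $\rho_X$ and $n$ kernels with weights $1/n$ satisfying Assumption 1, and a function $f$ with $\|f\|_{\bar K}\le1$, such that the following holds for every $m\ge1$.*

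*With probability at least $9/10$ over $m$ i.i.d. inputs, every black-box predictor based on them whose expected number of evaluations is at most*
$$c\,\mathcal Q(\lambda)/\ln(2m)$$
*has mean square error at least $\lambda/20$ for $f$. This remains true if the predictor knows $\rho_X$, $f$, the kernels and the sample completely.*

By Lemma 4 below, a logarithmic change of $\lambda$ changes $\mathcal Q(\lambda)$ by at most a polylogarithmic factor. The two theorems therefore match up to logarithms whenever $m$ is polynomial in $1/\lambda$.

**Corollary 2.** *Let $N(t)=\min\{C_st^{-s},1/t\}$, where $0<s\le1$ and $C_s\ge1$, and allow constants to depend on $C_s$. Then*
$$\mathcal Q(\lambda)\asymp\lambda^{-s}\min\{n,\lambda^{-s}\}^{(1-s)/2}. \tag{3}$$
*Suppose also that $\mathcal N_T\le N$, that $|y|\le1$, and that the regression function satisfies $\|f_\rho\|_{\bar K}\le1$. Given $m$ i.i.d. samples, with $m$ large, MK-MLS with ridge regression in Step 3 achieves*
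$$\|F-f_\rho\|_\rho^2\le\tilde O\big(m^{-1/(1+s)}\big)$$
*with probability at least $1-\delta$. It uses $\tilde O(m^{1+1/(1+s)})$ evaluations in training and, on the same event,*
$$\tilde O\Big(m^{\frac s{1+s}}\min\{n,m^{\frac s{1+s}}\}^{\frac{1-s}2}\Big)$$
*evaluations per prediction. Among black-box predictors of this accuracy, the prediction cost is worst-case optimal up to logarithmic factors.*

The error rate is the usual minimax rate of kernel least squares [6], up to logarithms. Here $s$ is an effective-dimension exponent, and differs from the covering exponent used in [10]. Table 1 compares the costs.

**Table 1.** Evaluations per prediction, with $D=\lambda^{-s}$ and logarithms omitted

| Setting and method | Evaluations |
|---|---|
| One kernel, or a mean of rank-one kernels | $D$ |
| General mean, Nyström method | $nD$ |
| General mean, sparsification followed by Nyström | $\min\{n,D\}\,D$ |
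| General mean, MK-MLS and the lower bound | $\min\{n,D\}^{(1-s)/2}D$ |

**Remark 2.** Suppose that the samples form a uniformly ergodic Markov chain with stationary law $\rho$, so that $\|\mathrm P^a(\cdot|z)-\rho\|_{TV}\le\varphi\beta^a$. Keep every $a$-th sample, where $m\varphi\beta^a\le\delta$. By successive coupling, the kept samples are within total variation $\delta$ of an i.i.d. sample. The upper bounds in both corollaries then hold with $\lfloor m/a\rfloor$ in place of $m$ and with confidence $1-2\delta$.

## 5. Conclusions

For bounded black-box kernels with fixed weights, formula (1) gives the worst-case cost of a prediction up to logarithmic factors. Averaging has no polynomial cost in the absence of a capacity assumption. With capacity exponent $s$, it costs the factor $\min\{n,\lambda^{-s}\}^{(1-s)/2}$.

The training cost is bounded independently of $n$, but we have not proved that it is optimal. It remains open whether $\tilde O(\mathcal Q(\lambda))$ evaluations per training sample suffice when $s<1$. The logarithmic factors have not been optimized, and no experimental claim is made.

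## Appendix A

Call an event *likely* if it fails with probability at most $\delta/20$. No proof below uses more than twenty such events. By Markov's inequality, a nonnegative random variable $Z$ is likely to satisfy $Z\lesssim EZ$.

We begin with two known tools.

**Lemma 1.** *The map $A\mapsto\mathcal N_A(t)$ is monotone, concave and subadditive, and it is at most $\operatorname{rank}A$. For $a>0$,*
$$\mathcal N_{aA}(t)=\mathcal N_A(t/a)\le\max\{a,1\}\,\mathcal N_A(t).$$
*At most $2\mathcal N_A(t)$ eigenvalues of $A$ exceed $t$. If $\nu$ is the empirical measure of i.i.d. inputs, then $E\mathcal N_{T^\nu}(t)\le\mathcal N_T(t)$, and the same holds for each $T_p$.*

*Proof:* The function $x/(x+t)$ is operator monotone and operator concave. Subadditivity follows from $(A+B+t)^{-1}\preceq(A+t)^{-1}$ and the same bound with $B$. The other deterministic claims follow from the eigenvalues. Finally, an integral operator and its covariance operator have the same nonzero spectrum, and the empirical covariance is unbiased. Jensen's inequality gives the last claim. ∎

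**Lemma 2** ([21, Theorem 7.7.1]; see [15] for Hilbert spaces). *Let $Z_i$ be finitely many independent positive random operators such that $A=\sum_iEZ_i$ is trace class. Suppose that $\|(A+t)^{-1/2}Z_i(A+t)^{-1/2}\|\le\varrho$ almost surely. Then, for $0<\epsilon\le1$,*
$$(1-\epsilon)(A+t)\preceq\sum_iZ_i+t\preceq(1+\epsilon)(A+t)$$
*except with probability at most $8(1+\mathcal N_A(t))\exp(-\epsilon^2/(5\varrho))$.*

This is the intrinsic-dimension Bernstein inequality for the normalized summands. Their variance is bounded by $\varrho\,(A(A+t)^{-1}+e\otimes e)$, where $e$ is any unit vector.

**Lemma 3.** *$\mathrm{Sample}(\{A_i\},t)$ keeps at most $\ell\mathcal N_A(t)$ terms in expectation. Moreover, $A\preceq2\sum_ia_iA_i+t$ except with probability at most $8(1+\operatorname{rank}A)e^{-\ell/20}$.*

*Proof:* The first claim follows by summing the $\pi_i$. For the second, split each term with $\pi_i=1$ into $\ell$ equal deterministic parts. Then apply Lemma 2 with $\varrho=1/\ell$ and $\epsilon=1/2$. ∎

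In every use of Lemma 3, the rank and the number of calls are bounded by a fixed power of $\ell/\lambda$. It is therefore likely that all calls succeed.

**Lemma 4.** *(i) There is $\kappa\ge1$ with $GN(\kappa G\lambda)=N(\lambda/\kappa)$. The common value $v$ satisfies $v\le\mathcal Q(\lambda)\le2v$.*

*(ii) If $N'\le N\le aN'$ are capacity functions and $N'(\lambda)\ge1$, then the corresponding costs satisfy $\mathcal Q'(\lambda)\le\mathcal Q(\lambda)\le2a^2\mathcal Q'(\lambda)$.*

*(iii) For $a\ge1$, we have $\mathcal Q(\lambda)\le\mathcal Q(\lambda/a)\le2a^2\mathcal Q(\lambda)$.*

*Proof:* Definition 2 gives $N(t)\le N(t/a)\le aN(t)$ for $a\ge1$, so $N$ is continuous. At $\kappa=1$ we have $GN(G\lambda)\ge N(\lambda)$. As $\kappa$ grows, the first term in (1) decreases to zero and the second does not decrease. This proves (i).

In (ii) and (iii), the number $G$ grows by a factor between $1$ and $2a$. Both claims follow because $N(\kappa g\lambda)$ is nonincreasing in $g$, while $gN(\kappa g\lambda)$ is nondecreasing in $g$. ∎

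For a block $b$, define $S_b:\mathcal H_{p_b}\to\mathbb R^{L_b}$ by $S_bf=(f(x_{b,i}))_i/\sqrt{L_b}$. Then $\Gamma_b=S_bS_b^*$, and $\hat\Sigma_b=S_b^*S_b$ is the empirical covariance. Put $\Phi_t(\Sigma)=t(\Sigma+t)^{-1}$. Step 2 gives
$$\langle\psi_b(x),\psi_b(x')\rangle=\frac1{g_b}\langle K_{p_b,x},Q_bK_{p_b,x'}\rangle, \tag{4}$$
where
$$Q_b=t_b\hat\Sigma_b(\hat\Sigma_b+t_b)^{-1}(\hat\Sigma_b+2t_b)^{-1}=\Phi_{2t_b}(\hat\Sigma_b)-\Phi_{t_b}(\hat\Sigma_b).$$
Since $0\preceq Q_b\preceq I$, we obtain
$$|\psi_b(x)|^2\le\frac1{g_b},\qquad \|f_b\|_{\mathcal H_{p_b}}^2\le\frac{|u_b|^2}{g_b},\qquad D_b^\nu\preceq\frac{T^\nu_{p_b}}{g_b}. \tag{5}$$

Let $W^\nu=\sum_bT_{p_b}^\nu/g_b$. Its mean over the blocks is $JT^\nu$. Suppose that Assumption 1 holds, and that $\nu$ is either $\rho_X$ or an i.i.d. empirical measure independent of the blocks. Then Lemma 1 gives
$$E\,\mathcal N_{W^\nu}(t)\le JN(t)\qquad(t>0). \tag{6}$$
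We omit the superscript when $\nu=\rho_X$.

Put $\epsilon=1/(40\ell)$, and call a block *good* if
$$(1-\epsilon)(\Sigma_{p_b}+t_b)\preceq\hat\Sigma_b+t_b\preceq(1+\epsilon)(\Sigma_{p_b}+t_b). \tag{7}$$

**Proposition 1.** *Outside an event of probability at most $\delta/10$, all blocks are good and (2) holds.*

*Proof:* Condition on $p_b$ and apply Lemma 2 with $\varrho=1/(L_bt_b)\le\ell^{-4}$. The block is bad with probability at most $8(1+8/\lambda)e^{-\ell^2/8000}$, which is less than $\epsilon$. There are at most $16\ell/\lambda$ blocks, so it is likely that all are good.

Fix a good block and drop its subscript. Inequality (7) also holds with $2t$ in place of $t$. Inverting both versions gives
$$\big\|Q-\big(\Phi_{2t}(\Sigma_p)-\Phi_t(\Sigma_p)\big)\big\|\le4\epsilon,\qquad Q\preceq2\Phi_{2t}(\Sigma_p).$$
For every $a>0$ we have $\|I_p\Phi_a(\Sigma_p)I_p^*\|\le a$. Hence $D_b=I_pQI_p^*/g$ has norm at most $4t/g=4\lambda/\ell$.

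Let $Z_b=D_b\mathbf 1_{\{b\text{ good}\}}$ and $A=\sum_bEZ_b$. Given $p$, the mean of $Q\mathbf 1_{\{b\text{ good}\}}$ is within $5\epsilon$ of $\Phi_{2t}(\Sigma_p)-\Phi_t(\Sigma_p)$. The sum over the levels telescopes. With $t_J=2t_{J-1}\ge8$, it gives
$$A=\sum_pd_pI_p\big(\Phi_{t_J}(\Sigma_p)-\Phi_{\lambda/8}(\Sigma_p)+E_p\big)I_p^*,\qquad \|E_p\|\le5J\epsilon\le\tfrac18 .$$
Since $\frac89I\preceq\Phi_{t_J}(\Sigma_p)\preceq I$, it follows that
$$\tfrac34(T+\lambda)\preceq A+\lambda\preceq\tfrac98(T+\lambda).$$

Apply Lemma 2 to the $Z_b$, with $t=\lambda$, $\varrho=4/\ell$ and relative error $1/3$. Its conclusion is likely. When all blocks are good, $\sum_bZ_b=T_\psi$, and (2) follows. ∎

**Proposition 2.** *Suppose that Assumption 1 holds. Run the two sampling operations of Step 4 with $\nu=\rho_X$ or with a fresh empirical measure. On the intersection of four likely events with the event that all blocks are good, $U$ is spanned by $\tilde O(\mathcal Q(\lambda))$ sections, and*
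$$\langle w,T_\psi^\nu w\rangle\le3\lambda\|w\|^2\quad\text{for all }w\perp U\text{ in }L^2(\nu). \tag{8}$$

*Proof:* Put
$$A_b=\sum_iv_{b,i}\otimes v_{b,i}=\frac{I_{p_b}^\nu\hat\Sigma_b(I_{p_b}^\nu)^*}{g_bt_b},\qquad A=\sum_ba_bA_b .$$
The matrix multiplying $v_b$ in Step 2 is a contraction, so $D_b^\nu\preceq A_b$. By Lemma 3, the first sampling gives $T_\psi^\nu\preceq2A+\lambda$. The second gives $\langle w,Aw\rangle\le\lambda\|w\|^2$ for $w\perp U$, because all kept terms vanish on $w$. This proves (8).

It remains to bound $\mathcal N_A(\lambda)$. Take $\kappa$ from Lemma 4(i). Let $\Pi_b$ be the spectral projection of $\Sigma_{p_b}$ for the eigenvalues above $\kappa t_b$. For a good block,
$$\hat\Sigma_b\preceq2\Sigma_{p_b}+t_b\preceq2\Pi_b+3\kappa t_b .$$
Thus $A\preceq A'+3\kappa\widetilde W$, where
$$A'=\sum_b\frac{2a_b}{g_bt_b}I_{p_b}^\nu\Pi_b(I_{p_b}^\nu)^*,\qquad \widetilde W=\sum_b\frac{a_b}{g_b}T_{p_b}^\nu .$$
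Lemma 1 now gives
$$\mathcal N_A(\lambda)\le\operatorname{rank}A'+3\mathcal N_{\widetilde W}(\lambda/\kappa). \tag{9}$$
Each $a_b$ has conditional mean at most 1. By concavity and (6), the last term in (9) has expectation at most $3JN(\lambda/\kappa)$.

To bound the rank, consider each kernel that occurs in a kept block, and choose one of its kept blocks with the smallest $t_b$. Call the resulting set $\mathcal B$. Projections belonging to the same kernel are nested, so $\operatorname{rank}A'\le\sum_{b\in\mathcal B}\operatorname{rank}\Pi_b$.

Clearly $|\mathcal B|\le n$. By (5), (6) and Lemma 3, the expected number of kept blocks is at most $\ell JN(\lambda)$. It is therefore likely that $|\mathcal B|\le H:=\ell^3G$. Use $t_b/g_b=\lambda/\ell$, pad the sum with zeros to $H$ terms, and apply concavity:
$$\operatorname{rank}A'\le2\sum_{b\in\mathcal B}\mathcal N_{T_{p_b}/g_b}(\kappa\lambda/\ell)\le2H\,\mathcal N_{W/H}(\kappa\lambda/\ell)\le2H\,\mathcal N_W(\kappa G\lambda).$$
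By (6), the right side has expectation $\tilde O(GN(\kappa G\lambda))$.

On the stated events, (9) is thus bounded by a random variable with mean $\tilde O(\mathcal Q(\lambda))$. Lemma 3 and Markov's inequality give the claimed number of sections. ∎

**Proposition 3.** *Suppose that Assumption 1 holds and $|u|=1$. On three likely events, $f_0$ uses $\tilde O(\mathcal Q(\lambda))$ sections, and*
$$\big\|(|f_0-f|-\eta)_+\big\|_\rho^2\lesssim\lambda .$$

*Proof:* Condition on the first stage. Let $\bar f$ be the average of the $r$ functions $f_b/q_b$ before projection. Each has mean $f$. Since $q_b\ge|u_b|/\sqrt{Jg_b}$, each is bounded by $\sqrt J$, by (5). Hoeffding's inequality gives, for every $x$,
$$\mathrm P\{|\bar f(x)-f(x)|>\eta\}\le2e^{-r\eta^2/(2J)}\le2e^{-\ell/2}.$$
Consequently $E\|(|\bar f-f|-\eta)_+\|_\rho^2\le8Je^{-\ell/2}\le\lambda$.

Next, $\tau_b\ge\lambda/(2J)$. Let $\hat\Sigma'$ be the empirical covariance of a drawn kernel on the points $x_i'$. By Lemmas 2 and 3, it is likely that, for all $r$ draws, $\Sigma_{p_b}\preceq2\hat\Sigma'+\tau_b$ and the sampling succeeds. Every $w\in\mathcal H_{p_b}$ orthogonal to the kept sections then satisfies
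$$\|w\|_\rho^2\le3\tau_b\|w\|_{\mathcal H_{p_b}}^2 .$$
The squared $L^2(\rho_X)$ error of each projection is therefore at most
$$\frac{3\tau_b|u_b|^2}{g_bq_b^2}=\frac{3\lambda|u_b|^2}{q_b}\le6\lambda .$$
Hence $\|f_0-\bar f\|_\rho^2\le6\lambda$. The error bound follows from the triangle and Markov inequalities.

By Lemmas 1 and 3, the conditional expected number of sections is at most
$$r\ell\sum_bq_b\,\mathcal N_{T_{p_b}/(q_bg_b)}(\lambda)\le r\ell\,\mathcal N_W(\lambda).$$
The right side does not depend on $u$. By (6), its mean is at most $r\ell JN(\lambda)\lesssim\mathcal Q(\lambda)$. ∎

## Appendix B

**Proof of Theorem 1:** The cost was computed in Section 3.3. The bound on $|\psi|$ follows from (5), and (2) is Proposition 1.

By (2), $T\preceq2T_\psi+\lambda=\Lambda\Lambda^*$, where $\Lambda(u,e)=\sqrt2\langle u,\psi\rangle+\sqrt\lambda\,e$ and $e\in L^2(\rho_X)$. Also $T=\bar I\bar I^*$ for the inclusion $\bar I$ of $\bar{\mathcal H}$. Douglas's factorization lemma gives $\bar I=\Lambda C$ for a contraction $C$. Applying this identity to $f$ proves the last claim. ∎

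**Proof of Corollary 1:** Choose $\lambda=\tilde O(1/m)$ so that $R\le m/2$, and build $\psi$ from half of the sample. Computing $\psi$ on the other half costs $\tilde O(m^2)$ evaluations, and these values serve all machines.

For each machine, minimize the empirical risk on that half over $|u|\le\sqrt2B$. The loss is 1-Lipschitz, so Theorem 1 bounds the approximation error by $B\sqrt\lambda$. The linear class is bounded by $B\sqrt{2J}$ and has Rademacher complexity $O(B\sqrt{J/m})$. The contraction and bounded-difference inequalities [5], with a union bound over the machines, bound the estimation error by $O(B\sqrt{J\ln(2k/\delta)/m})$. ∎

**Proof of Theorem 2:** (a) Apply Proposition 2 with $\nu=\rho_X$. By (2) and (8), $\langle w,Tw\rangle\le7\lambda\|w\|_\rho^2$ for $w\perp U$. This says that $\|P_{U^\perp}\bar I\|^2\le7\lambda$, which is the claim.

(b) Let $|u|=1$. Propositions 2 and 3 give the prediction cost. By (8), $\|h-f\|_{L^2(\nu)}^2\le3\lambda$. It remains to pass from $\nu$ to $\rho_X$.

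Condition on the first stage, so that $f$ and the $R$ sections are fixed. Let $Q_0\lesssim\mathcal Q(\lambda)$ be the deterministic bound on the number of sections in Proposition 2. Consider all sets $\{|h'-f|>a\}$, where $a\ge0$ and $h'$ is a combination of at most $Q_0$ sections. Once the sections are chosen, each set is a union of two positivity sets of a linear space of dimension at most $Q_0+2$. The growth function on $2M$ points is therefore at most
$$\mathcal S=(R+1)^{Q_0}(2M+1)^{2Q_0+4}.$$
By the relative Vapnik–Chervonenkis inequality [5, Theorem 5.1], it is likely that all these sets $\mathcal A$ satisfy
$$\rho_X(\mathcal A)\le2\nu(\mathcal A)+\frac{4\ln(80\,\mathcal S/\delta)}M .$$
Take $h'=h$ and integrate against $2a\,da$ over $[0,2\eta]$. This gives
$$\big\|\min\{|h-f|,2\eta\}\big\|_\rho^2\le6\lambda+\frac{16\eta^2\ln(80\,\mathcal S/\delta)}M\lesssim\lambda+\frac{\mathcal Q(\lambda)}{rM}\lesssim\lambda .$$

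Projection onto an interval of length $2\eta$ is 1-Lipschitz. Hence, pointwise,
$$|F-f|\le\min\{|h-f|,2\eta\}+(|f_0-f|-\eta)_+ .$$
Proposition 3 completes the proof. ∎

**Proof of Theorem 3:** We construct an instance with $\mathcal N_T\le3N$, assuming only that $N(\lambda)\ge1$. Applying the construction to $N/3$ and using Lemma 4(ii) then proves the theorem.

*Construction.* Take $\kappa$ from Lemma 4(i), and put
$$\tau=\kappa G\lambda,\qquad\sigma=\lambda/\kappa,\qquad L=\lfloor N(\tau)\rfloor .$$
Then
$$\tau\sigma=G\lambda^2,\quad L\le N(\tau),\quad GL\le N(\sigma),\quad G\le N(\lambda),\quad \mathcal Q(\lambda)\le2G(L+1). \tag{10}$$

An input is $x=(a,z_1,\dots,z_G,\xi_1,\dots,\xi_G)$. The vector $a$ is uniform on the sphere of radius $\sqrt L$ in $\mathbb R^L$. Given $a$, the $z_p$ are independent and uniform on the sphere of radius $\sqrt{L-1}$ in $a^\perp$. The $\xi_p$ are uniform signs, independent of each other and of everything else. If $L<2$, set $a=z_p=0$. For $p\le G$ define
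$$w_p(x)=\sqrt\tau\,a+\sqrt{G\sigma}\,z_p,\qquad 
K_p(x,x')=\tfrac15\big(\langle w_p(x),w_p(x')\rangle+G\lambda\,\xi_p\xi_p'\big).$$

The diagonal of $K_p$ is constant, so evaluating it gives no information. It is at most $3/5$, by (10) and $tN(t)\le1$. Repeat each kernel $\lfloor n/G\rfloor$ times, and let the remaining kernels be zero. Then $\bar K=\frac\theta G\sum_{p\le G}K_p$ with $1/2\le\theta\le1$.

The coordinates of $a$ are orthonormal in $L^2(\rho_X)$ when $L\ge2$, and so are the signs. The coordinates of all the $z_p$ are mutually orthogonal and have norm at most 1. Using $(v+v')\otimes(v+v')\preceq2v\otimes v+2v'\otimes v'$, we obtain
$$T\preceq\tau\Pi_1+\sigma\Pi_2+\lambda\Pi_3,$$
where the $\Pi_i$ are orthogonal projections of ranks at most $L$, $GL$ and $G$. If $\operatorname{rank}\Pi\le N(t')$, then
$$\mathcal N_{t'\Pi}(t)\le N(t')\min\{1,t'/t\}\le N(t).$$
Thus $\mathcal N_T\le3N$, by (10) and subadditivity.

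The target is
$$f(x)=\sqrt{\frac\lambda{10G}}\sum_{p\le G}\xi_p .$$
The kernel $\bar K-\frac\lambda{10}\sum_p\xi_p\xi_p'$ is positive semi-definite, so $\|f\|_{\bar K}\le1$.

*One sign is hard to read.* Reveal the component $a$ of the new input to the predictor. Let $q_0=\lfloor c_1L/\ln(2m)\rfloor$, where $c_1$ is a small absolute constant. Fix $p$, and stop the predictor just before its $(q_0+1)$-th evaluation of $K_p$ or its copies. We bound the total variation distance $\Delta_p$ between the stopped transcripts under $\xi_p=1$ and $\xi_p=-1$. If $q_0=0$, then $\Delta_p=0$. So assume that $q_0\ge1$, which implies $L\ge\ln(2m)/c_1$.

Let $P$ be the projection onto $a^\perp$. The vectors $w_p(x_i)$ are independent of each other and of $a$, and are uniform on a sphere of squared radius at least $\tau L$. Represent their directions by standard Gaussian vectors $\gamma_i$.

For small $c_1$, the following holds with probability at least $99/100$: all $|\gamma_i|^2\le2L$, and $|\sum_i\alpha_iP\gamma_i|^2\ge L|\alpha|^2/2$ for all $q_0$-sparse $\alpha$. Indeed, the chi-square tail bound and the Gaussian smallest singular value bound give failure probability at most $e^{-c'L}$ for each vector and each support, and there are at most $(m+1)^{q_0}$ supports. On this event,
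$$\Big|\sum_i\alpha_iPw_p(x_i)\Big|^2\ge\frac{\tau L}4|\alpha|^2\quad\text{for all $q_0$-sparse }\alpha. \tag{11}$$

Assume (11), and condition also on the predictor's coins and on all pairs $(z_{p'},\xi_{p'})$ with $p'\ne p$. We may assume that no evaluation is repeated. After rescaling and subtracting a known term, an evaluation of $K_p$ returns
$$\sqrt{G\sigma}\,\langle Pw_p(x_i),z_p\rangle+G\lambda\,\xi_p(x_i)\,\xi_p . \tag{12}$$

For a fixed sign, the stopped transcript is a function of the coordinates of $z_p$ along at most $q_0$ adaptively chosen orthonormal directions. By rotation invariance, these coordinates have the same law as they would along fixed directions. Diaconis and Freedman [9] proved that $q\le d-4$ coordinates of a uniform point on the sphere of radius $\sqrt d$ in $\mathbb R^d$ are within variation distance $2(q+3)/(d-q-3)$ of independent standard normals. We may therefore replace $z_p$ by a standard Gaussian vector on $a^\perp$, at a cost of $O(c_1)$ in total variation.

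In the Gaussian model, each answer (12) is conditionally Gaussian given the earlier answers, with the same variance under both signs. Along any sequence of queried points, the squared standardized differences of the conditional means sum to $\mu^\top\mathbf C^{-1}\mu$. Here $\mu$ is the difference of the two mean vectors for that sequence, and $\mathbf C$ is its covariance matrix. By (10), (11) and (12),
$$|\mu|^2\le4G^2\lambda^2q_0,\qquad \mathbf C\succeq\frac{G\sigma\tau L}4I=\frac{G^2\lambda^2L}4I .$$
The chain rule bounds the Kullback–Leibler divergence by $8q_0/L$. By Pinsker's inequality,
$$\Delta_p\le2\sqrt{q_0/L}+O(c_1)\le\tfrac1{10}$$
whenever (11) holds and $c_1$ is small.

By Markov's inequality, with probability at least $9/10$ over the sample, (11) fails with probability at most $1/10$ over $a$ and a uniform $p$. Fix such a sample. For every predictor, the average of $\Delta_p$ over $a$ and $p$ is then at most $1/4$.

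*Summing over the signs.* Let $n_p$ be the number of evaluations of $K_p$ and its copies in the full run. Any guess of $\xi_p$ from the full transcript errs with probability at least
$$\tfrac12(1-E\Delta_p)-\mathrm P\{n_p>q_0\}.$$
Suppose that $E\sum_pn_p\le G(q_0+1)/8$. The average of these error probabilities is then at least $3/8-1/8=1/4$. The posterior variance of a sign is at least twice its posterior Bayes error. Hence
$$\sum_{p\le G}E\operatorname{Var}(\xi_p\mid a,\text{coins},\text{transcript})\ge G/2 .$$

Given $a$, the pairs $(z_p,\xi_p)$ are independent. Each evaluation is chosen from the past and reveals a function of only one pair. By induction on the evaluations, the pairs remain independent given the transcript. Their posterior variances therefore add, and the mean square error is at least
$$\frac\lambda{10G}\cdot\frac G2=\frac\lambda{20}.$$

Finally, $q_0+1\ge c_1(L+1)/(2\ln(2m))$. By (10), $G(q_0+1)/8\ge c\,\mathcal Q(\lambda)/\ln(2m)$ for an absolute constant $c$. ∎

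**Proof of Corollary 2:** By Lemma 4(ii), it suffices to prove (3) for $C_s=1$. Take $\kappa=G^{(1-s)/(2s)}$. Since $G\le\lambda^{-s}$, we have $\kappa G\lambda\le\lambda^{(1-s)/2}\le1$. Both terms in (1) then equal $\lambda^{-s}G^{(1-s)/2}$, and Lemma 4(i) gives (3).

In Step 3, let $u$ be the ridge solution with parameter $\lambda$ on $M$ fresh labeled samples. Let $\Sigma=E[\psi(x)\psi(x)^\top]$, with the expectation over $x$, and let $\hat\Sigma$ be its empirical version. Let $u^*$ minimize
$$\|\langle u,\psi\rangle-f_\rho\|_\rho^2+\lambda|u|^2 .$$
By Theorem 1, the minimum is at most $3\lambda$. The normal equations give
$$(\hat\Sigma+\lambda)(u-u^*)=\zeta:=\frac1M\sum_i\big(y_i-\langle u^*,\psi(x_i)\rangle\big)\psi(x_i)-\lambda u^*,$$
and $\zeta$ has conditional mean zero given $\psi$.

The residuals are bounded by $1+\sqrt{3J}$. By (5), the conditional mean of $|(\Sigma+\lambda)^{-1/2}\zeta|^2$ is therefore $\tilde O(\mathcal N_W(\lambda)/M)$. By (6), this quantity is likely to be $\tilde O(\lambda)$. By Lemma 2, it is also likely that $\hat\Sigma+\lambda\succeq\frac12(\Sigma+\lambda)$. On these events,
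$$|(\Sigma+\lambda)^{1/2}(u-u^*)|^2\lesssim\lambda .$$
Thus $|u|\lesssim1$ and $\|\langle u,\psi\rangle-f_\rho\|_\rho^2\lesssim\lambda$. Theorem 2(b) gives $\|F-f_\rho\|_\rho^2\lesssim\lambda$, with prediction cost $\tilde O(\mathcal Q(\lambda))$.

The whole algorithm uses $\tilde O(\lambda^{-1-s})$ samples and $\tilde O(\lambda^{-2-s})$ evaluations. Choose $\lambda$ to be $m^{-1/(1+s)}$ times a sufficiently large power of $\ln m$. This gives all the stated upper bounds.

For optimality, apply Theorem 3 with $y=f(x)$ and with $\lambda$ equal to 21 times the required error, and then use (3). ∎
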